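# Subquadratic Learning Guarantees for Algorithm Configuration in Pfaffian Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pfaffian GJ framework of Balcan, Nguyen and Sharma bounds the sample complexity of tuning algorithms that use exponentials, logarithms and other Pfaffian functions. For $d$ parameters and Pfaffian chains of length $q$, its pseudo-dimension bound has leading term $d^2q^2$. We reduce this term to $O(d^2q^2\log\log(dq)/\log(dq))$ with no additional assumption. For integrable chains, which include those built by composing univariate Pfaffian functions with arithmetic operations, we reduce it to $O(d^2q^2/\log(dq))$.

The quadratic term comes from the factor $2^{q(q-1)/2}$ in Khovanskii's bound on the number of solutions of a Pfaffian system. Our main technical result replaces that factor by $2^{o(q^2)}$. We deduce improved guarantees for linkage-based clustering, graph-based semi-supervised learning and sigmoid networks.

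## 1 Introduction

*Data-driven algorithm design* (Gupta and Roughgarden, 2016) selects the hyperparameters of an algorithm using sample instances from the intended application. For example, one may use past datasets to choose how a clustering algorithm combines several distance functions. The basic statistical question is how many instances are needed. When the algorithm uses only arithmetic and comparisons, the Goldberg–Jerrum (GJ) framework gives an answer (Goldberg and Jerrum, 1993; Bartlett et al., 2022). Balcan, Nguyen and Sharma (2024) extended it to algorithms that also evaluate Pfaffian functions.

**Technical formulation.** Let $u_a(x)$ be the utility of the algorithm with parameter $a\in\mathcal A\subseteq\mathbb R^d$ on instance $x$, and let $\mathcal U=\{u_a: a\in\mathcal A\}$. Suppose that comparing $u_a(x)$ with a threshold requires testing the signs of at most $K$ functions of $a$. Suppose these functions have degree at most $\Delta$ over a Pfaffian chain of length $q$ and Pfaffian degree $M$. The main theorem of Balcan et al. (2024) states that

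$$\operatorname{Pdim}(\mathcal U)\le d^2q^2+2dq\log(\Delta+M)+4dq\log d+2d\log(\Delta K)+16d. \tag{1}$$

The first term dominates in their applications to clustering and semi-supervised learning. It is inherited, through Karpinski and Macintyre (1997), from the theorem of Khovanskii (1991). We lower its order of growth by improving that theorem.

**Overview of the approach.** Khovanskii's proof removes one function of the chain at a time. Each removal adds a Jacobian equation whose degree is roughly the sum of all earlier degrees. The degrees therefore double, and their product contains the factor $2^{q(q-1)/2}$.

We instead maintain polynomial vector fields tangent to the current variety, and record how much each one raises a *weighted* degree. Removing a function requires division by a derivative, which loses a fixed amount of weighted degree. For derivatives of large weight, we absorb this loss by inflating the degree bounds by a factor $1+1/\sigma$. The remaining derivatives become new variables with artificially small weights. A geometric choice of weights bounds the number of new variables in terms of $\sigma$ alone. Degrees then grow by a factor $(1+1/\sigma)^2$ per step, and $\sigma$ can grow with $q$.

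**Contributions.**

- We replace $d^2q^2$ in (1) by a term of smaller order, without increasing the order of the other terms (Theorem 4.3).
- We replace Khovanskii's factor by $2^{O(q^2\log\log q/\log q)}$, and by $2^{O(q^2/\log q)}$ for integrable chains (Theorem 4.4). To our knowledge, these are the first general bounds with a subquadratic exponent.
- We derive improved bounds for the clustering and semi-supervised learning families of Balcan et al. (2024), for sigmoid networks, and for sparse polynomial systems (Section 6).

## 2 Related work

**Statistical guarantees for algorithm configuration.** Balcan et al. (2021) bound the pseudo-dimension of classes whose duals are piecewise structured. For piecewise polynomial objectives with an inner optimization, Le et al. (2026) and Nguyen and Nguyen (2026) give upper and lower bounds. In the Pfaffian setting, recent applications such as Prasad and Sharma (2026) continue to rely on (1).

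**VC dimension of sigmoid networks.** Karpinski and Macintyre (1997) proved the bound $O(W^2k^2)$ for networks with $W$ weights and $k$ units. Their method combines the cell counting of Warren (1968) with Khovanskii's theorem. Our passage from solution counts to pseudo-dimension is a variant of this standard method.

**Counting solutions of Pfaffian systems.** Lotz and Natarajan (2026) refine the dependence of Khovanskii's bound on the number of variables. Bickerton et al. (2026) show that its dependence on the degrees is asymptotically sharp. For $n$ polynomials in $n$ variables with $n+k+1$ monomials, Bihan and Sottile (2007) bound the number of nondegenerate positive solutions by $\frac{e^2+3}{4}2^{\binom k2}n^k$. Wang and Wang (2026) lower the constant to $3/2$ by exploiting forced vanishing of the iterated Jacobians. These upper bounds all retain the quadratic exponent.

Our proof keeps Khovanskii's plan of removing one function at a time by a Rolle argument on a curve. Adjoining reciprocals so that differential equations remain polynomial is also standard; see, for example, Binyamini (2017). The new ingredient is the choice of auxiliary variables and weights in Lemma 5.5.

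## 3 Preliminaries

**Statistical learning.** Instances $x_1,\dots,x_N$ are *shattered* by $\mathcal U$ if there are thresholds $\xi_1,\dots,\xi_N$ for which the vector $(\mathbb I(u_a(x_i)\ge \xi_i))_{i\le N}$ takes all $2^N$ values as $a$ varies. The *pseudo-dimension* $\operatorname{Pdim}(\mathcal U)$ is the largest such $N$. For utilities in $[0,H]$, empirical maximization over $O(H^2\varepsilon^{-2}(\operatorname{Pdim}(\mathcal U)+\log(1/\delta)))$ instances returns an $\varepsilon$-optimal parameter with probability at least $1-\delta$.

**Notation.** Logarithms are to base 2. Inside asymptotic notation, $\log t$ means $\max(1,\log t)$, and all implied constants are absolute. We assume $d,q,M,\Delta,K\ge1$. A solution of a square system is *nondegenerate* if the Jacobian matrix is invertible there. Vector fields act on functions as derivations, and $[X,Y]=XY-YX$.

## 4 A subquadratic Pfaffian GJ framework

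### 4.1 Pfaffian functions and integrable chains

**Definition 4.1.** Smooth functions $\eta_1,\dots,\eta_q:\mathbb R^n\to\mathbb R$ form a *Pfaffian chain* of length $q$ and Pfaffian degree at most $M$ if

$$\partial\eta_j/\partial a_k=P_{k,j}(a,\eta_1,\dots,\eta_j)$$

for polynomials $P_{k,j}$ of degree at most $M$. A *Pfaffian function* of degree at most $\Delta$ over the chain is a function $Q(a,\eta(a))$, where $Q$ is a polynomial of degree at most $\Delta$. The chain, with its polynomials $P_{k,j}$, is *integrable* if the vector fields

$$X_k=\partial_{a_k}+\sum_{j=1}^q P_{k,j}(a,y_1,\dots,y_j)\,\partial_{y_j}\qquad(1\le k\le n) \tag{2}$$

commute on $\mathbb R^{n+q}$.

The next lemma, proved in Appendix A, shows that the usual ways of building chains give integrable ones.

**Lemma 4.2.** *The empty chain is integrable, and the following operations preserve integrability.*

1. *Concatenating chains, or adding variables on which the chain does not depend.*
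2. *Appending $\phi_1(h),\dots,\phi_m(h)$, with the polynomials given by the chain rule. Here $h$ is Pfaffian over the current chain, and $\phi_j'(t)=A_j(t,\phi_1(t),\dots,\phi_j(t))$ on the range of $h$, for polynomials $A_j$.*

### 4.2 Main results

Write

$$\psi(t)=\frac{t^2\log\log t}{\log t}\ \text{ in general},\qquad \psi(t)=\frac{t^2}{\log t}\ \text{ when all chains involved are integrable}.$$

**Theorem 4.3.** *Let $\mathcal U=\{u_a:a\in\mathcal A\}$ with $\mathcal A\subseteq\mathbb R^d$. Suppose that, for every instance $x$ and threshold $\xi$, the bit $\mathbb I(u_a(x)\ge\xi)$ is determined on $\mathcal A$ by at most $K$ tests $\mathbb I(\tau(a)\ge0)$. Suppose each $\tau$ is Pfaffian of degree at most $\Delta$ over a chain of length at most $q$ and Pfaffian degree at most $M$. The chain may depend on $\tau$. Then*

$$\operatorname{Pdim}(\mathcal U)=O\big(\psi(dq)+dq\log(\Delta+M)+d\log K\big).$$

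The output of a Pfaffian GJ algorithm is determined by its conditional statements. Hence Theorem 4.3 applies whenever (1) does. It rests on the following result, which we prove in Section 5.

**Theorem 4.4.** *Let $f_1,\dots,f_n$ be Pfaffian functions on $\mathbb R^n$ over a common chain of length $q$ and Pfaffian degree at most $M$. Let $\Delta_l\ge1$ bound the degree of $f_l$, and put $B=\sum_l(\Delta_l+M)$. For every integer $\sigma\ge2$, the system $f_1=\dots=f_n=0$ has at most*

$$2\Delta_1\cdots\Delta_n\,(25B)^q\,(3\sigma)^{q\Lambda}\,(1+1/\sigma)^{q(q-1)} \tag{3}$$

*nondegenerate solutions, where $\Lambda=(3\sigma^2)^{3\sigma}$. For an integrable chain, one may take $\Lambda=e^{5\sigma}$. In particular, the number of nondegenerate solutions is at most*

$$2^{O(\psi(q))}\,\Delta_1\cdots\Delta_n\,B^q .$$

*Proof of Theorem 4.3.* **Technical overview.** We charge each sign pattern to a critical point of a distance function on an intersection of at most $d$ test hypersurfaces. Theorem 4.4 counts these points.

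**Proof details.** Suppose $N\ge d$ instances are shattered. List their tests as $\tau_1,\dots,\tau_m$, with repetitions if necessary so that $m=NK$. These tests realize at least $2^N$ patterns. Fix one parameter realizing each pattern. For all sufficiently small $\varepsilon_1,\dots,\varepsilon_m>0$, at each of these finitely many parameters, $\tau_i+\varepsilon_i$ is positive if $\tau_i\ge0$ and negative otherwise.

For $S\subseteq[m]$, let $\tau_S=(\tau_i)_{i\in S}$ and

$$\Phi_S(a,\lambda)=\Big(\tau_S(a),\ a+\sum_{i\in S}\lambda_i\nabla\tau_i(a)\Big),\qquad \lambda\in\mathbb R^S.$$

By the theorems of Sard and Fubini, we can choose such an $\varepsilon$ and a point $p\in\mathbb R^d$ so that, for every $S$, the point $-\varepsilon_S$ is a regular value of $\tau_S$ and $(-\varepsilon_S,p)$ is a regular value of $\Phi_S$.

Write a realized pattern as $s\in\{\pm1\}^m$. The closed set

$$C_s=\{a: s_i(\tau_i(a)+\varepsilon_i)\ge0\text{ for all }i\}$$

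is nonempty, so it has a point $a$ nearest to $p$. Let $S=\{i:\tau_i(a)=-\varepsilon_i\}$. The gradients $\nabla\tau_i(a)$, $i\in S$, are independent, so $|S|\le d$. Near $a$, the manifold $\{\tau_S=-\varepsilon_S\}$ lies in $C_s$. The Lagrange multiplier rule therefore gives $\Phi_S(a,\lambda)=(-\varepsilon_S,p)$ for some $\lambda$. The pair $(S,a)$ determines $s_i$ for all $i\notin S$, so it arises from at most $2^d$ patterns.

The system $\Phi_S=(-\varepsilon_S,p)$ is square, has at most $2d$ variables, and has only nondegenerate solutions. Its equations have degree at most $\Delta+M$ over the concatenation of the chains of the $\tau_i$, $i\in S$. Pad this chain with zero functions to length $dq$. By Lemma 4.2, it is integrable if the original chains are. Since $dq\log(4d)=O(\psi(dq))$, Theorem 4.4 bounds the number of solutions by a number $Z$ with

$$\log Z=O\big(\psi(dq)+dq\log(\Delta+M)\big).$$

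There are at most $(em/d)^d$ choices of $S$, so $2^N\le(2eNK/d)^dZ$. Using $\log(N/d)\le N/(2d)+1$, we obtain $N\le2\log Z+2d\log(4eK)$. ∎

**Remark.** The improvement is asymptotic. The constants in (3) are large, so (1) remains numerically better for moderate values of $dq$.

## 5 Framed systems for counting Pfaffian solutions

Throughout this section, fix an integer $\sigma\ge2$ and put $\theta=1+1/\sigma$.

### 5.1 Weighted degrees and framed systems

Give each variable $z_k$ a positive rational weight $w_k$. From now on, $\deg$ denotes weighted degree, with $\deg0=-\infty$. A polynomial vector field $D$ has *rate at most $\alpha$* if $\deg Dp\le\deg p+\alpha$ for every polynomial $p$. By the Leibniz rule, it suffices to check this when $p$ is a variable.

We use the following standard form of Bézout's inequality. A proof is included in Appendix A.

**Lemma 5.1.** *Nonconstant polynomials $G_1,\dots,G_N$ in $z_1,\dots,z_N$ have at most $\prod_l\deg G_l/\prod_k w_k$ nondegenerate common zeros.*

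**Definition 5.2.** A *framed system* of dimension $r\ge0$ and rate $\alpha\in\mathbb Q_{>0}$ consists of weighted variables $z_1,\dots,z_N$, polynomials $G_1,\dots,G_{N-r}$ and $F$, polynomial vector fields $D_1,\dots,D_r$, and smooth functions $c_1,\dots,c_r$ on $\mathbb R^N$. With

$$V=\{G_1=\dots=G_{N-r}=0\}\subseteq\mathbb R^N,\qquad \alpha_i=\alpha\theta^{\,r-i},$$

we require the following.

- **(F1)** At every point of $V$, the differentials $dG_l$ are independent and $D_1,\dots,D_r$ form a basis of the tangent space of $V$.
- **(F2)** For $1\le j\le i\le r$, we have $D_ic_j=\mathbb I(i=j)$ at every point of $V$ where $c_1=\dots=c_j=0$.
- **(F3)** The set $V\cap\{F\le R\}$ is compact for every $R$.
- **(F4)** We have $\deg F\le\alpha$, and each $D_i$ has rate at most $\alpha_i$.

The system is *involutive* if it also satisfies:

- **(F5)** On $V$, we have $[D_i,D_j]=\sum_l\gamma_{ij}^lD_l$ for polynomials with $\deg\gamma_{ij}^l\le\alpha_i+\alpha_j-\alpha_l$.

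The *solutions* of the system are the points of $V$ where $c_1=\dots=c_r=0$. Its *cost* is $\prod_l\deg G_l/\prod_kw_k$.

We only consider systems with at least one solution, so every $G_l$ is nonconstant. By (F1) and Lemma 5.1, a system of dimension zero has at most as many solutions as its cost.

**Lemma 5.3.** *Suppose the system in Theorem 4.4 has a nondegenerate solution. Then its nondegenerate solutions are in bijection with the solutions of a framed system of dimension $q$, rate $5B$ and cost at most $2\Delta_1\cdots\Delta_n$. If the chain is integrable, the framed system is involutive.*

*Proof.* Write $f_l=Q_l(a,\eta(a))$. With $X_k$ as in (2), let $\mathbf J=(X_kQ_l)_{l,k}$ and $J=\det\mathbf J$. Give the variables $a,y$ weight 1, and introduce a variable $v$ of weight $B$. Take the equations

$$Q_1=\dots=Q_n=0,\qquad vJ-1=0,$$

and put $F=\|a\|^2+\|y\|^2+v^2$ and $c_j=y_j-\eta_j(a)$. Define

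$$b_i=v\operatorname{adj}(\mathbf J)\,\partial_{y_i}Q,\qquad E_i=\partial_{y_i}-\sum_kb_{i,k}X_k,\qquad D_i=E_i-v^2(E_iJ)\,\partial_v .$$

On $V$ the matrix $\mathbf J$ is invertible, so the equations have independent differentials. Both $D_iQ_l=(1-vJ)\partial_{y_i}Q_l$ and $D_i(vJ)=(1-vJ)vE_iJ$ vanish on $V$. The forms $\omega_j=dy_j-\sum_kP_{k,j}(a,y)\,da_k$ satisfy $\omega_j(D_i)=\mathbb I(i=j)$, so the $D_i$ are independent. This gives (F1). It also gives (F2), because $dc_j=\omega_j$ wherever $c_1=\dots=c_j=0$. Condition (F3) is clear.

Row $l$ of $\mathbf J$ has degree at most $\Delta_l+M$. Thus $\deg J\le B$ and, by Cramer's rule, $\deg b_{i,k}\le2B$. It follows that $E_i$ has rate at most $3B$ and $\deg D_iv\le6B$. So $D_i$ has rate at most $5B$. As $\deg F=2B$, condition (F4) holds. The cost is at most $\Delta_1\cdots\Delta_n\cdot2B/B$.

Where all the $c_j$ vanish, $\mathbf J$ is the Jacobian matrix of $(f_1,\dots,f_n)$. This gives the bijection. Condition (F5) is checked in Appendix B.1. ∎

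### 5.2 Removing one equation

The first step is a Rolle argument.

**Lemma 5.4.** *Suppose a framed system of dimension $r\ge1$ has at least $m$ solutions, where $m\ge1$ is finite. Then, for some $R$, at least $m$ points of $V$ satisfy*

$$c_1=\dots=c_{r-1}=0,\qquad F=R,\qquad D_rF\ne0 .$$

*Proof.* Let $\Gamma=V\cap\{c_1=\dots=c_{r-1}=0\}$. By (F2), on $\Gamma$ the matrix $(D_ic_j)_{i,j<r}$ is triangular with unit diagonal, and $D_rc_j=0$ for $j<r$. Hence $\Gamma$ is a smooth curve without boundary, closed in $\mathbb R^N$, and $D_r$ is a nowhere vanishing tangent field on it.

Orient $\Gamma$ by $D_r$. Since $D_rc_r=1$ at every zero of $c_r$ on $\Gamma$, every such zero is a crossing from negative to positive values. So a component diffeomorphic to a circle contains no solution, and a component diffeomorphic to a line contains at most one.

Our $m$ solutions therefore lie on $m$ distinct noncompact components. By (F3), $F$ is unbounded above on each of them. By Sard's theorem, we can choose a regular value $R$ of $F|_\Gamma$ that exceeds the values of $F$ at the $m$ solutions. Each of these components then contains a point with $F=R$, and $D_rF\neq0$ there. ∎

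The next lemma is the heart of the proof. It turns these points into solutions of a new framed system whose rate is only slightly larger.

**Lemma 5.5.** *Suppose a framed system of dimension $r\ge1$, rate $\alpha$ and cost $\mathcal B$ has at least $m$ solutions, where $m\ge1$ is finite. Then there is a framed system of dimension $r-1$ and rate $\theta^2\alpha$ with at least $m$ solutions and cost at most*

$$5\alpha\,(3\sigma)^\Lambda\,\mathcal B,\qquad \Lambda=(3\sigma^2)^{3\sigma}.$$

*If the given system is involutive, the new one can be taken involutive, with $\Lambda=e^{5\sigma}$.*

*Proof.* **Technical overview.** We restrict to $F=R$ and use the fields $D_i-(D_iF/D_rF)D_r$. To control their rates, we represent every ratio $D_{i_1}\cdots D_{i_p}F/D_rF$ by a polynomial of small degree. Only boundedly many ratios need a new variable. The changes needed for involutive systems are in Appendix B.2.

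**Proof details.**

*Step 1: light words.* For a nonempty word $\nu=(i_1,\dots,i_p)$ with letters in $[r]$, put

$$D_\nu=D_{i_1}\cdots D_{i_p},\qquad \|\nu\|=\alpha_{i_1}+\dots+\alpha_{i_p},\qquad t_\nu=\theta(\|\nu\|-\alpha).$$

Every word other than $(r)$ has $\|\nu\|\ge\theta\alpha$, so

$$\|\nu\|-\alpha\ge\alpha/\sigma>0\qquad(\nu\ne(r)). \tag{4}$$

Call $\nu$ *light* if $\|\nu\|<3\sigma\alpha$. Let $\mathcal W$ be the set of light words other than $(r)$. A light word has length less than $3\sigma$. Each of its letters $i$ satisfies $1+(r-i)/\sigma\le\theta^{r-i}<3\sigma$, which leaves at most $3\sigma^2$ possible letters. Therefore $|\mathcal W|\le(3\sigma^2)^{3\sigma}$.

*Step 2: new variables and equations.* Keep the old variables, weights and equations. Add a new variable $v$ of weight $\alpha/2$. For each $\nu\in\mathcal W$, add a variable $u_\nu$ of weight $t_\nu$. With $R$ from Lemma 5.4, add the equations

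$$F-R=0,\qquad vD_rF-1=0,\qquad u_\nu-vD_\nu F=0\quad(\nu\in\mathcal W). \tag{5}$$

Let $V'$ be the resulting zero set, and let $\widetilde V$ be the set obtained by omitting the equation $F=R$. Then $\widetilde V$ is the graph of a smooth map over the open subset $\{D_rF\ne0\}$ of $V$.

We claim that for **every** nonempty word $\nu$ there is a polynomial $U_\nu$ with

$$U_\nu=vD_\nu F\ \text{ on }\widetilde V,\qquad \deg U_\nu\le t_\nu. \tag{6}$$

Take $U_{(r)}=1$, and $U_\nu=u_\nu$ for $\nu\in\mathcal W$. If $\nu$ is not light, take $U_\nu=vD_\nu F$. By (F4), its degree is at most $\|\nu\|+\frac32\alpha$. This is at most $t_\nu$, because

$$t_\nu-\|\nu\|=\|\nu\|/\sigma-\theta\alpha\ge3\alpha-\tfrac32\alpha .$$

*Step 3: new vector fields.* For $i\le r$, extend $D_i$ to a polynomial vector field $\widetilde D_i$ by setting

$$\widetilde D_iv=-v\,U_{(i,r)},\qquad \widetilde D_iu_\nu=U_{i\nu}-u_\nu U_{(i,r)},$$

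where $i\nu$ is the word $\nu$ preceded by $i$. By (6) and the quotient rule, on $\widetilde V$ these expressions equal $D_i(1/D_rF)$ and $D_i(D_\nu F/D_rF)$. So $\widetilde D_i$ is tangent to the graph $\widetilde V$ and is the lift of $D_i$ to it.

Since $\alpha_r=\alpha$, we have $t_{(i,r)}=\theta\alpha_i$ and $t_{i\nu}=t_\nu+\theta\alpha_i$. Hence $\widetilde D_i$ raises the degree of each new variable by at most $\theta\alpha_i$. By (F4), the same holds for the old variables. Thus $\widetilde D_i$ has rate at most $\theta\alpha_i$.

Now define

$$D_i'=\widetilde D_i-U_{(i)}\widetilde D_r\quad(i<r),\qquad F'=v^2,$$

and keep the functions $c_1,\dots,c_{r-1}$.

*Step 4: the four conditions.* On $\widetilde V$ we have $\widetilde D_rF\ne0$ and $D_i'F=0$. So $F=R$ cuts the graph $\widetilde V$ transversally, and the independent fields $D'_1,\dots,D'_{r-1}$ are tangent to $V'$. The equations defining $\widetilde V$ have independent differentials, because the derivatives of the new ones with respect to $(v,u)$ form an invertible triangular matrix. This proves (F1).

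Let $j\le i<r$. Wherever $c_1=\dots=c_j=0$ on $V'$, we have $D_rc_j=0$, so $D'_ic_j=D_ic_j$. This proves (F2).

On $V'$ the old variables are bounded, since $F=R$. A bound on $F'$ bounds $v$, and then (5) bounds every $u_\nu$. This proves (F3).

The field $U_{(i)}\widetilde D_r$ has rate at most $\theta(\alpha_i-\alpha)+\theta\alpha=\theta\alpha_i$. So $D_i'$ has rate at most

$$\theta\alpha_i=(\theta^2\alpha)\,\theta^{(r-1)-i}.$$

Also $\deg F'=\alpha\le\theta^2\alpha$. This proves (F4) with rate $\theta^2\alpha$.

*Step 5: solutions and cost.* The $m$ points from Lemma 5.4 lift to distinct solutions of the new system.

The first equation in (5) has degree at most $\alpha$. The second has degree at most $\frac52\alpha$, which is five times the weight of $v$. The equation for $u_\nu$ has degree at most $\max(t_\nu,\|\nu\|+\frac32\alpha)$. By (4), its degree divided by $t_\nu$ is at most

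$$\frac{\|\nu\|+\frac32\alpha}{\|\nu\|-\alpha}\le1+\tfrac52\sigma\le3\sigma .$$

The cost is therefore multiplied by at most $5\alpha(3\sigma)^{|\mathcal W|}$. ∎

### 5.3 Proof of Theorem 4.4

Suppose the system has at least $m$ nondegenerate solutions, where $m\ge1$ is finite. Start from Lemma 5.3 and apply Lemma 5.5 $q$ times. After $s$ applications the rate is $5B\theta^{2s}$. The final system has dimension zero, so Lemma 5.1 gives

$$m\le2\Delta_1\cdots\Delta_n\prod_{s=0}^{q-1}\Big(25B\,\theta^{2s}(3\sigma)^\Lambda\Big).$$

This is (3).

The logarithm of the factor multiplying $\Delta_1\cdots\Delta_nB^q$ in (3) is $O(q^2/\sigma+q\Lambda\log\sigma)$. For large $q$, take

$$\sigma=\Big\lfloor\frac{\log q}{20\log\log q}\Big\rfloor\ \text{ in general},\qquad \sigma=\Big\lfloor\frac{\ln q}{10}\Big\rfloor\ \text{ for integrable chains}.$$

In both cases $\Lambda\le\sqrt q$, so this logarithm is $O(\psi(q))$. For bounded $q$, take $\sigma=2$. ∎

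## 6 Applications of the framework

Notation is local to each subsection.

### 6.1 Pfaffian piecewise structure

In the Pfaffian piecewise structure of Balcan et al. (2024), each dual function $a\mapsto u_a(x)$ is described by at most $k_{\mathcal G}$ boundary functions and $k_{\mathcal F}$ piece functions, all with complexity $(q,M,\Delta)$. The signs of the boundary functions select the piece. Taking as tests the boundary functions and the pieces minus the threshold, Theorem 4.3 gives the following.

**Corollary 6.1.** *Such a class satisfies $\operatorname{Pdim}(\mathcal U)=O\big(\psi(dq)+dq\log(\Delta+M)+d\log(k_{\mathcal F}+k_{\mathcal G})\big)$.*

### 6.2 Data-driven agglomerative hierarchical clustering

**Problem setting.** An instance has $n$ points and $L$ distance functions $\delta_1,\dots,\delta_L$, each positive on distinct points. For $\beta$ in the probability simplex, put $\delta_\beta=\sum_i\beta_i\delta_i$. The algorithm repeatedly merges the two clusters that minimize one of

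$$\big(\min\delta_\beta^\rho+\max\delta_\beta^\rho\big)^{1/\rho},\qquad \big(\operatorname{avg}\delta_\beta^\rho\big)^{1/\rho},\qquad \Big(\operatorname{avg}\prod_i\delta_i^{\rho_i}\Big)^{1/\sum_i\rho_i}.$$

Here the minimum, maximum and average range over pairs with one point in each cluster. We take finite exponents with $\rho\neq0$ and $\sum_i\rho_i\ne0$, and break ties by a fixed rule. The utility depends only on the instance and the cluster tree. Call the three utility classes $\mathcal H_1,\mathcal H_2,\mathcal H_3$. Balcan et al. (2024) bound each pseudo-dimension by $O(n^4L^2)$.

**Theorem 6.2.** *We have $\operatorname{Pdim}(\mathcal H_1)=O(L^2/\log L+L\log n)$. Both $\mathcal H_2$ and $\mathcal H_3$ have pseudo-dimension $O(n^4L^2/\log(nL))$.*

*Proof.* Scaling $\beta$ by a positive number changes no merge. We may therefore use the weights $(b_1^2,\dots,b_{L-1}^2,(1-\sum_ib_i)^2)$ with $b\in\mathbb R^{L-1}$, which cover every ray through the simplex. The combined distance of a pair $e$ becomes a positive polynomial $p_e(b)$ of degree at most 2. By Lemma 4.2, $(1/p_e,\ \ln p_e,\ \exp(\rho\ln p_e))$ is an integrable chain in $(b,\rho)\in\mathbb R^L$. Its Pfaffian degree is at most 4.

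For $\mathcal H_1$, all merges and ties are determined by the signs of $\rho$, of the differences $p_e-p_{e'}$, and of the functions $p_{e_1}^\rho+p_{e_2}^\rho-p_{e_3}^\rho-p_{e_4}^\rho$. Each test involves at most four pairs. Apply Theorem 4.3 with $q=12$, $\Delta=2$ and $K=O(n^8)$.

For $\mathcal H_2$, we need the sign of $\rho$ and one comparison of averages for each quadruple of subsets of the points. Apply the theorem with $q=3n^2$, $\Delta=1$ and $K=2^{4n}+1$. For $\mathcal H_3$, argue in the same way using the at most $n^2$ functions $\exp(\sum_i\rho_i\ln\delta_i(e))$. ∎

**Remark.** For $\mathcal H_1$, the improved dependence on $n$ comes from using a separate chain for each test, which the method of Karpinski and Macintyre also allows. The logarithms in the denominators come from Theorem 4.4.

### 6.3 Data-driven graph-based semi-supervised learning

**Problem setting.** An instance has $n$ points, at least one of them labeled, and $L$ distance functions. An edge $e$ has weight $\exp(-\delta_\beta(e)/s^2)$. The algorithm computes the harmonic extension of the labels (Zhu et al., 2003) and rounds it at $1/2$. The utility is the resulting accuracy. Balcan et al. (2024) bound the pseudo-dimension by $O(n^4L^2)$.

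**Theorem 6.3.** *This class has pseudo-dimension $O(n^4L^2/\log(nL))$.*

*Proof.* In the parameters $\beta/s^2\in\mathbb R^L$, the edge weights are exponentials of linear forms. They form an integrable chain with $q\le n^2$ and $M=1$. The harmonic extension solves a linear system whose matrix is the unlabeled block of the graph Laplacian, which is positive definite. By Cramer's rule, each predicted label is determined by one polynomial inequality of degree at most $n$ in the edge weights. Apply Theorem 4.3 with $\Delta=K=n$. ∎

### 6.4 Sigmoid networks and sparse polynomial systems

**Theorem 6.4.** *A feedforward network with $W$ weights and biases, $k$ logistic units and a thresholded output has VC dimension $O(W^2k^2/\log(Wk))$.*

*Proof.* Fix the input and order the units topologically. Unit $j$ outputs $\phi(h_j)$, where $\phi'=\phi(1-\phi)$ and $h_j$ has degree at most 2 in the parameters and earlier outputs. By Lemma 4.2, the outputs form an integrable chain. Each unit increases its Pfaffian degree by at most 3. Apply Theorem 4.3 with $d=W$, $q=k$, $M=3k$, $\Delta=2$ and $K=1$. ∎

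**Theorem 6.5.** *A system of $n$ polynomials in $n$ variables, with $t$ distinct monomials in total, has at most $2^{O(t^2/\log t)}$ nondegenerate positive solutions. Real exponents are allowed.*

*Proof.* If a nondegenerate solution exists, the polynomials are linearly independent, so $n\le t$. In logarithmic coordinates, the monomials form an integrable chain with $q=t$ and $M=1$. Theorem 4.4 with all $\Delta_l=1$ gives the bound $2^{O(t^2/\log t)}(2n)^t=2^{O(t^2/\log t)}$. ∎

For $t\ge2n$, the bounds for sparse systems quoted in Section 2 are $2^{\Theta(t^2)}$.

## 7 Conclusion and future directions

The quadratic term in the Pfaffian GJ framework is not optimal, and neither is the quadratic exponent in Khovanskii's theorem. We prove no matching lower bound, and the true dependence on $dq$ may be much smaller. Two questions remain open here. The first is whether the factor $\log\log q$ can be removed for chains that are not integrable. The second is whether the exponent can be reduced to $q^{2-\varepsilon}$. Our construction adds exponentially many variables in $\sigma$ at each step, so the second question seems to need a further idea.

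## References

- M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm and E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.
- M.-F. Balcan, A. T. Nguyen and D. Sharma. Algorithm configuration for structured Pfaffian settings. arXiv:2409.04367, 2024.
- P. Bartlett, P. Indyk and T. Wagner. Generalization bounds for data-driven numerical linear algebra. *COLT*, 2022.
- T. Bickerton, J. Harrison, O. Hornakova, D. Le-Mar, A. Natarajan and N. Potter. Parameterwise sharpness of Khovanskii's Bézout-type bound for Pfaffian functions. arXiv:2606.24373, 2026.
- F. Bihan and F. Sottile. New fewnomial upper bounds from Gale dual polynomial systems. *Moscow Mathematical Journal*, 2007.
- G. Binyamini. Density of algebraic points on Noetherian varieties. arXiv:1704.00442, 2017.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *COLT*, 1993.
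- R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *ITCS*, 2016.
- M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *JCSS* 54:169–176, 1997.
- A. G. Khovanskii. *Fewnomials*. American Mathematical Society, 1991.
- T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.
- M. Lotz and A. Natarajan. Khovanskii's Bézout-type theorem for Pfaffian functions: a self-contained proof, and applications. arXiv:2607.29267, 2026.
- A. T. Nguyen and V. A. Nguyen. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.
- S. Prasad and D. Sharma. Parameter tuning with generalization guarantees for GPU-accelerated linear programming. arXiv:2606.08638, 2026.
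- M. Wang and J. Wang. Positive roots of fewnomial systems: unified lower and upper bounds, and a sharp bivariate five-monomial bound. arXiv:2612.11382, 2026.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS* 133:167–178, 1968.
- X. Zhu, Z. Ghahramani and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. *ICML*, 2003.

## Appendix A. Omitted proofs from Sections 4 and 5

*Proof of Lemma 4.2.* The commutator $[X_k,X_l]$ is a derivation, so it suffices to show that it kills every variable. This is immediate for the empty chain and for the operations in part 1.

For part 2, view $h$ as a polynomial in the old variables, and let $y'_1,\dots,y'_m$ be the new ones. The chain rule gives $X_ky'_j=A_j(h,y')X_kh$. Consequently, $X_k(A_j(h,y'))=A_j^\bullet\,X_kh$ for a polynomial $A_j^\bullet$ that does not depend on $k$. Hence

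$$X_kX_ly_j'=A_j^\bullet\,(X_kh)(X_lh)+A_j\,X_kX_lh .$$

This is symmetric in $k$ and $l$, because the old chain is integrable. ∎

*Proof of Lemma 5.1.* Scaling all weights by a common factor leaves the bound unchanged, so assume they are integers. Fix a finite set of nondegenerate zeros. Translate the variables so that none of these zeros has a vanishing coordinate. Translation does not increase weighted degrees.

Substitute $z_k=s_k^{w_k}$. The new polynomials have ordinary degrees at most $\deg G_l$, and each chosen zero has $\prod_kw_k$ nondegenerate complex preimages. By Bézout's inequality, a square polynomial system has at most as many nondegenerate complex zeros as the product of its degrees. The bound follows. ∎

## Appendix B. Omitted details for integrable chains

### B.1 Condition (F5) in Lemma 5.3

On $V$, the field $[D_i,D_j]$ is tangent to $V$. It therefore equals $\sum_l\gamma_{ij}^lD_l$ with $\gamma_{ij}^l=\omega_l([D_i,D_j])$. The form $\omega_l$ kills $\partial_v$ and every $X_k$, and the $X_k$ commute. Expanding the bracket gives

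$$\gamma_{ij}^l=\sum_k\big(b_{i,k}\,\partial_{y_j}P_{k,l}-b_{j,k}\,\partial_{y_i}P_{k,l}\big).$$

If $l<\min(i,j)$, this polynomial is zero, because $P_{k,l}$ involves only $a,y_1,\dots,y_l$. Otherwise $\alpha_l\le\max(\alpha_i,\alpha_j)$, and

$$\deg\gamma_{ij}^l\le3B\le\min(\alpha_i,\alpha_j)\le\alpha_i+\alpha_j-\alpha_l .$$

This proves (F5). ∎

### B.2 Lemma 5.5 for involutive systems

Call a word *sorted* if its letters are nondecreasing. Repeat the proof of Lemma 5.5, with $\mathcal W$ now the set of sorted light words other than $(r)$. Three points need checking.

**The size of $\mathcal W$.** A sorted word is determined by the multiplicities $m_j$ of the letters $r-j$, and it is light when $\sum_jm_j\theta^j<3\sigma$. Summing $\exp(3\sigma-\sum_jm_j\theta^j)$ over all multiplicities gives

$$|\mathcal W|\le e^{3\sigma}\prod_{j\ge0}\big(1-e^{-\theta^j}\big)^{-1}\le\exp\Big(3\sigma+2\sum_{j\ge0}e^{-1-j/\sigma}\Big)\le e^{5\sigma}.$$

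Here we used $\theta^j\ge1+j/\sigma$, the inequality $(1-t)^{-1}\le e^{2t}$ for $0\le t\le\frac12$, and $\sum_{j\ge0}e^{-j/\sigma}\le1+\sigma$.

**Property (6).** Step 2 already defines $U_\nu$ for all sorted words. For an arbitrary nonempty word $\nu$, we claim that on $V$

$$D_\nu F=\sum_\mu p_\mu D_\mu F,\qquad \deg p_\mu\le\|\nu\|-\|\mu\|, \tag{7}$$

where $\mu$ ranges over finitely many sorted nonempty words and the $p_\mu$ are polynomials.

We use induction on the length of $\nu$, and then on its number of inversions. The fields $D_i$ are tangent to $V$, so they may be applied to identities that hold on $V$. By (F5), swapping the adjacent letters $i,j$ in $\nu=\nu'ij\nu''$ changes $D_\nu F$ on $V$ by

$$\sum_lD_{\nu'}\big(\gamma_{ij}^l\,D_{l\nu''}F\big).$$

The Leibniz rule expands this into terms $(D_{\nu_1}\gamma_{ij}^l)\,D_{\nu_2l\nu''}F$, where $\nu_1,\nu_2$ are complementary, possibly empty, subwords of $\nu'$. The word $\nu_2l\nu''$ is nonempty and shorter than $\nu$. Its coefficient has degree at most

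$$\|\nu_1\|+\alpha_i+\alpha_j-\alpha_l=\|\nu\|-\|\nu_2l\nu''\|.$$

This proves (7).

For unsorted $\nu$, define $U_\nu=\sum_\mu p_\mu U_\mu$. If $p_\mu\ne0$, then $\|\nu\|\ge\|\mu\|$, so

$$\deg(p_\mu U_\mu)\le\theta(\|\nu\|-\|\mu\|)+t_\mu=t_\nu .$$

Thus (6) holds for every word, and Steps 3–5 apply unchanged.

**Condition (F5) for the new system.** The lifted fields satisfy $[\widetilde D_i,\widetilde D_j]=\sum_l\gamma_{ij}^l\widetilde D_l$ on $\widetilde V$. Hence, for $i,j<r$ and some function $\lambda$ on $\widetilde V$,

$$[D_i',D_j']=\sum_{l<r}\big(\gamma_{ij}^l-U_{(i)}\gamma_{rj}^l-U_{(j)}\gamma_{ir}^l\big)D_l'+\lambda\widetilde D_r .$$

Apply both sides to $F$. Every $D_l'$ kills $F$ on $\widetilde V$, while $\widetilde D_rF\ne0$. So $\lambda=0$.

A nonzero polynomial has nonnegative degree, so the bounds in (F5) remain valid after multiplication by $\theta$. Since $\deg U_{(i)}\le\theta(\alpha_i-\alpha_r)$, the coefficient of $D_l'$ has degree at most $\theta(\alpha_i+\alpha_j-\alpha_l)$. The new rates are $\theta\alpha_i$, so this is (F5). ∎
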